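# The Sampling Cost of Clutter in Sub-Nyquist Radar

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many samples a pulse-Doppler radar needs to recover $L$ targets when clutter covers every delay. The clutter occupies a Doppler band of width $W$, and the targets lie at least $\delta$ away from it. The receiver may apply a different linear sampler, chosen in advance, to each pulse. We show that the cost of clutter is governed by $\beta=\delta/(W+2\delta)$. Without noise, for arbitrary delays and a Doppler grid with $r$ clutter bins and a guard of $g$ bins, the minimal number of samples is exactly $4L+(r-1)\lceil 2L/g\rceil$, given enough pulses and bandwidth. Smooth nonlinear and adaptive sampling of the pulses saves at most a factor of four. We then treat noise and strong Gaussian clutter with a flat continuous spectrum. For equal-power targets with total SNR $s$, off-grid Doppler frequencies and distinct delay cells out of $N\gg L$, and for long pulse trains, the minimal number is $L\ln(N/L)/(\beta\ln(1+s/\beta))$ up to a bounded factor, which tends to one as $s/\beta\to\infty$. Finally, on-grid targets can be recovered in polynomial time from $L/\beta$ Fourier coefficients, up to logarithmic factors.

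## I. Introduction

This paper concerns the number of samples that a monostatic pulse-Doppler radar must take when a few point targets are surrounded by dense clutter. Clutter is not sparse in delay, and its number of degrees of freedom grows with the bandwidth. Only Doppler frequency distinguishes it from the targets.

Bar-Ilan and Eldar [1] introduced Doppler focusing, which recovers $L$ targets from a fixed set of Fourier coefficients of each pulse. They showed that this architecture needs $4L^2$ samples, a count that recurs in later work [2]. They also demonstrated clutter rejection by simulation, and left its full analysis open. Subsequent papers give clutter rejection algorithms for particular samplers [3]–[5].

Without clutter, the quadratic count comes from sampling every pulse in the same way. If the coefficients may change between pulses, then $O(L\log L)$ suffice [6]. However, pulse-to-pulse changes are known to impair clutter cancellation [7], [8]. We determine how much of the saving survives, optimizing over all linear samplers that act on one pulse at a time.

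Our results are the following.

1. **An exact noiseless count.** For arbitrary delays and Doppler frequencies on a grid, $4L+(r-1)\lceil 2L/g\rceil$ samples are necessary. They are sufficient when enough pulses and coefficients are available (Theorem 1). In particular, if targets may be adjacent to $r\ge 2L-1$ clutter bins, then every such sampler needs at least $4L^2$ samples.
2. **Nonlinear and adaptive front ends.** In the same model, smooth front ends with feedback save at most a factor of four (Theorem 2).
3. **The threshold in noise.** For strong Gaussian clutter and equal-power targets in distinct delay cells, we prove a lower bound valid for every bandwidth and number of pulses (Theorem 3). For long pulse trains and large bandwidth it is attained within a bounded factor. The factor tends to one at high SNR or with a narrow guard (Theorem 4).
4. **Efficient recovery.** For on-grid targets, plain Fourier coefficients and a convex program give a sample count proportional to $L/\beta$, up to logarithms (Theorem 5).

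Section II sets up the model and Section III examines the two standard samplers. Section IV explains our construction, called clutter alignment. Sections V–VII contain the theorems and proofs, and Section VIII relates them to earlier work.

Vectors and matrices are set in bold, $j=\sqrt{-1}$, and $(\cdot)^H$ is the conjugate transpose. Unmarked norms are Euclidean or spectral. Gaussian variables are complex and circularly symmetric. Distances between Doppler frequencies are taken modulo $2\pi$.

## II. Radar Model

We use the signal model of [1], with normalized delay $\theta$ and Doppler frequency $\nu$ in $\mathbb R/2\pi\mathbb Z$. After division by the pulse spectrum, the $N$ Fourier coefficients of frame $p$ form the vector

$$\mathbf x_p=\sum_{\ell}\alpha_\ell\,\mathbf a(\theta_\ell)e^{j\nu_\ell p}+\mathbf c_p+\mathbf w_p,\qquad 0\le p<P,$$

where $\mathbf a(\theta)=(e^{jk\theta})_{0\le k<N}$, $\mathbf c_p$ is clutter and $\mathbf w_p$ is noise.

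A *sampler* is a list of matrices $\boldsymbol\Phi_p\in\mathbb C^{K_p\times N}$, with $K_p\ge0$, chosen independently of the input. It outputs $\mathbf y_p=\boldsymbol\Phi_p\mathbf x_p$, a total of $m=\sum_pK_p$ samples. This covers arbitrary mixing and filtering within a frame. It excludes analog delay lines that combine different frames before sampling.

Stack the $\boldsymbol\Phi_p$ into $\boldsymbol\Phi\in\mathbb C^{m\times N}$, and let $\mathbf D_\nu$ be block diagonal with blocks $e^{j\nu p}\mathbf I_{K_p}$. A unit scatterer produces the samples $\mathbf D_\nu\boldsymbol\Phi\mathbf a(\theta)$. The matrices $\mathbf D_\nu$ are unitary, and

$$\mathbf D_\nu\mathbf D_{\nu'}=\mathbf D_{\nu+\nu'}.\tag{1}$$

All our lower bounds rest on (1), so they also hold for nonuniform pulse times.

Section V uses the following assumption, which adds clutter to the setting of [1, Theorem 2].

**A1. Noiseless grid model.** Let $r,g\ge1$ and $M\ge r+2g-1$, and put $\zeta=e^{2\pi j/M}$. Bin $v$ denotes the Doppler frequency $2\pi v/M$. There is no noise, and $\mathbf c_p=\sum_{v=0}^{r-1}\zeta^{vp}\mathbf u_v$ with arbitrary unknown $\mathbf u_v\in\mathbb C^N$. There are at most $L$ targets, with arbitrary amplitudes and delays, in bins $r-1+g\le v\le M-g$.

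*Perfect recovery* means that the samples determine the targets, whatever the clutter. Sections VI and VII use a continuous clutter spectrum.

**A2. Gaussian clutter and noise.** Let $W,\delta>0$ and $W+2\delta<2\pi$. The noise is white Gaussian with unit variance. The clutter is zero mean Gaussian and independent of the noise, with

$$E[\mathbf c_p\mathbf c_q^H]=\frac{\Gamma}{W}\int_{-W/2}^{W/2}e^{j\nu(p-q)}\,d\nu\;\mathbf I_N.$$

Thus $\Gamma$ is the clutter-to-noise ratio. Target Doppler frequencies lie in $\mathcal F=[W/2+\delta,\;2\pi-W/2-\delta]$.

**A3. Equal-power targets.** There are $L$ targets in distinct delay cells $\theta=2\pi n/N$, with $|\alpha_\ell|^2=s/L$. Their phases and their Doppler frequencies in $\mathcal F$ are arbitrary.

Under A3, a *receiver* consists of a possibly random sampler with at most $m$ rows, and a decoder that knows the sampler and outputs $L$ delay-Doppler pairs. A target is *hit* if some output has its delay cell and is within $2\pi/P$ of its Doppler frequency. The *hit rate* is the expected fraction of targets hit, for the worst scene.

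Throughout, $\beta=\delta/(W+2\delta)$.

## III. Fixed and Random Sampling

A *fixed* sampler, as in [1], applies the same $K\times N$ matrix to all pulses. Assume A1 with at least $2L$ target bins. Targets sharing one bin force $K\ge2L$. Targets sharing one delay force $P\ge r+2L$, since their $2L$ slow-time vectors must be independent modulo those of the clutter. Hence

$$m\ge 2L(r+2L).\tag{2}$$

At the other extreme, draw all entries of all $\boldsymbol\Phi_p$ as independent Gaussians. If $m\le N$, then $\boldsymbol\Phi$ almost surely has rank $m$. A single clutter bin then fills the whole sample space. This sampler therefore needs $m>N$, and its cost grows linearly with the bandwidth.

## IV. Clutter Alignment

The optimal sampler varies from pulse to pulse, but slowly. Consider one channel that applies to frame $p$ the row vector

$$\sum_{i=0}^{g-1}\zeta^{ip}\boldsymbol\phi_i^T.$$

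A scatterer in bin $v$ contributes $\boldsymbol\phi_i^T\mathbf a(\theta)$ to bin $v+i$ of the output. The $gr$ clutter contributions overlap, and occupy only $r+g-1$ output bins. The targets in any one admissible bin give $g$ separate measurements, all outside these bins.

Thus $r-1+2g$ dimensions carry $g$ useful ones. With $W$ corresponding to $r-1$ bins and $\delta$ to $g$ bins, the useful fraction is $\beta$. We must show that this many samples serve all target Doppler frequencies at once, and that no sampler has a larger useful fraction.

## V. Noiseless Recovery

Let $\mathcal A$ be the range of $\boldsymbol\Phi$, and put $\mathbf D=\mathbf D_{2\pi/M}$. Define $\mathcal V_0=\{0\}$ and $\mathcal V_i=\mathcal A+\mathbf D\mathcal A+\dots+\mathbf D^{i-1}\mathcal A$. Under A1, the sampled clutter ranges over $\mathcal V_r$.

**Lemma 1.** *If $\mathbf D^{r-1+g}\mathcal A$ has dimension at least $n$ modulo $\mathcal V_r$, then $m\ge2n+(r-1)\lceil n/g\rceil$.*

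*Proof.* Put $e_i=\dim\mathcal V_i-\dim\mathcal V_{i-1}$. Multiplication by $\mathbf D$ induces a map from $\mathcal V_i/\mathcal V_{i-1}$ onto $\mathcal V_{i+1}/\mathcal V_i$, so $e_1\ge e_2\ge\cdots$. Since $\mathbf D^{r-1+g}\mathcal A\subset\mathcal V_{r+g}$, we have $e_{r+1}+\dots+e_{r+g}\ge n$. Consequently $e_2,\dots,e_r\ge e_{r+1}\ge\lceil n/g\rceil$. Also $e_1=\dim\mathcal A\ge n$. The claim follows from $m\ge e_1+\dots+e_{r+g}$. ∎

**Theorem 1.** *Under A1, every sampler that allows perfect recovery takes at least*

$$m^*=4L+(r-1)\left\lceil\frac{2L}{g}\right\rceil$$

*samples. If $N\ge2L$ and $P\ge\min(M,m^*)$, then some sampler allows perfect recovery with exactly $m^*$ samples, at most $\lceil m^*/M\rceil$ of them from each pulse.*

*Proof.* Perfect recovery holds exactly when the responses of any $2L$ distinct admissible delay-Doppler pairs are independent modulo $\mathcal V_r$. Placing all of them in bin $r-1+g$ and applying Lemma 1 gives the lower bound.

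*The sampler.* Let $J=\lceil2L/g\rceil$, and write $2L=g_1+\dots+g_J$ with $1\le g_i\le g$. Let $\mathcal P$ be the space of $J$-tuples of polynomials in $z$ of degree less than $M$. Let $\mathcal U\subset\mathcal P$ consist of the tuples whose $i$th entry has degree less than $g_i$ for each $i$. Define $\mathcal C\subset\mathcal P$ in the same way, with $r-1+g_i$ in place of $g_i$. Then $\dim\mathcal C=m^*-2L$.

Choose $U_0,\dots,U_{2L-1}\in\mathcal U$ and $\mathbf b_0,\mathbf b_1,\ldots\in\mathbb C^J$ with all coefficients algebraically independent over $\mathbb Q$. For $0\le t<m^*$, sample $t$ is taken from pulse $p=t\bmod M$, and equals

$$\sum_{k=0}^{2L-1}\rho^k\,\mathbf b_t^TU_k(\zeta^p)\,\mathbf x_p[k].$$

The constant $\rho>0$ is fixed below.

Put $\lambda_t(F)=\mathbf b_t^TF(\zeta^t)$ for $F\in\mathcal P$, and $U^{(x)}=\sum_kx^kU_k$. Clutter produces the samples $\lambda_t(F)$ for some $F\in\mathcal C$. A unit target with delay $\theta$ in bin $v$ produces $\lambda_t(z^vU^{(x)})$, where $x=\rho e^{j\theta}$. This tuple involves only powers of $z$ from $r-1+g$ to $M-1$, none of which occurs in $\mathcal C$.

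Fix nonnegative integers $n_v$, indexed by the target bins, with sum $2L$. Set

$$\mathcal S=\mathcal C\oplus\operatorname{span}\{z^vU_k:\ 0\le k<n_v\}.$$

*Step 1: $\dim\mathcal S=m^*$.* By algebraic independence, it suffices to find one choice of the $U_k$ for which the $2L$ tuples $z^vU_k$ are independent. Let $\ell_k=\#\{v:n_v>k\}$, so that $\sum_k\ell_k=2L$.

Assign the indices $k$ with $\ell_k>0$ to the $J$ coordinates one at a time. The load of a coordinate is the sum of the $\ell_k$ already assigned to it. Always choose a coordinate $i$ with load below $g_i$. One exists because $\sum_ig_i=2L$. If its load is $e$, let $U_k$ equal $(1-z)^e$ in coordinate $i$ and zero elsewhere.

A linear relation has the form $\sum_kq_k(z)U_k=0$, where $q_k$ has at most $\ell_k$ terms. Within one coordinate, take the first assigned $k$ with $q_k\ne0$. The relation forces $(1-z)^{\ell_k}$ to divide $q_k$. Applying $(z\,d/dz)^a$ at $z=1$ for $0\le a<\ell_k$ gives a Vandermonde system for the coefficients of $q_k$. It forces $q_k=0$, a contradiction.

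*Step 2: $\lambda_0,\dots,\lambda_{m^*-1}$ are independent on $\mathcal S$.* The rank on $\mathcal S$ of any finite set of the $\lambda_t$ equals its maximum over all choices of $U_k$ and $\mathbf b_t$. The substitution $z\mapsto\zeta z$ preserves $\mathcal C$ and $\mathcal U$, and sends $z^vU_k(z)$ to $\zeta^vz^vU_k(\zeta z)$. Hence the rank of a run of consecutive functionals depends only on its length.

Suppose that the shortest dependent run has length $d+1\le m^*$. Then every $\lambda_t$ with $t\ge d$ lies in the span of the preceding $d$ functionals. All the $\lambda_t$ together therefore have rank $d<m^*$ on $\mathcal S$. But $\lambda_0,\dots,\lambda_{JM-1}$ test $F$ against $J$ independent vectors at each $M$th root of unity. They vanish simultaneously only for $F=0$, which contradicts Step 1.

*Step 3: arbitrary delays.* Take $2L$ distinct targets, $n_v$ of them in bin $v$. Form the determinant of $\lambda_0,\dots,\lambda_{m^*-1}$ applied to a basis of $\mathcal C$ and to the tuples $z^{v_\ell}U^{(x_\ell)}$. Taking divided differences within each bin writes it as

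$$Q(x_1,\dots,x_{2L})\prod_{\ell<\ell',\ v_\ell=v_{\ell'}}(x_{\ell'}-x_\ell),$$

with $Q$ a polynomial. The $k$th divided difference of $U^{(x)}$ equals $U_k$ when all nodes are zero. Step 2 therefore gives $Q(0)\ne0$.

There are finitely many patterns $(n_v)$. For small $\rho$, none of the corresponding polynomials $Q$ vanishes on $\max_\ell|x_\ell|\le\rho$. Targets in the same bin have distinct $x_\ell$, so the determinant is nonzero. ∎

When $g$ divides $2L$, the count is $2L(2+(r-1)/g)$. For $g=1$ it is $2L(r+1)$, close to (2) when $r\gg L$. For $g\ge2L$ it falls to $4L+r-1$.

The next theorem allows a much larger class of front ends.

**Theorem 2.** *Assume A1. Let $\mathbf y_p=f_p(\mathbf x_p,\mathbf y_0,\dots,\mathbf y_{p-1})\in\mathbb C^{K_p}$, where the $K_p$ are fixed and the $f_p$ are continuously differentiable as real maps. If perfect recovery is possible, then $\sum_pK_p\ge m^*/4$.*

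*Proof.* Fix $L$ distinct delays in bin $r-1+g$. Regard the samples as a function of the amplitudes $\boldsymbol\alpha\in\mathbb C^L$ and the clutter vectors $\mathbf u_v$. Choose a point where its differential has maximal rank. By the constant rank theorem, every kernel vector there is tangent to a level set. Perfect recovery makes $\boldsymbol\alpha$ constant on level sets, so every kernel vector has zero amplitude component.

At this point, write the derivative of $f_p$ in its first argument as $\mathbf x\mapsto\boldsymbol\Phi_p'\mathbf x+\overline{\boldsymbol\Phi_p''\mathbf x}$. Stacking $\boldsymbol\Phi_p'$ and $\boldsymbol\Phi_p''$ gives a linear sampler with $2\sum_pK_p$ rows. By induction on $p$, any perturbation that it annihilates lies in the kernel above. Its $L$ target responses are thus independent modulo its clutter space. Lemma 1 gives

$$2\sum_pK_p\ge2L+(r-1)\lceil L/g\rceil\ge m^*/2.\qquad∎$$

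## VI. Recovery in Noise

A continuous clutter spectrum spans all of slow time, so dimension counting no longer applies. We replace dimensions by log-determinants.

### A. Lower Bound

**Theorem 3.** *Assume A2 and A3. For every $\epsilon>0$ there is $\Gamma_0=\Gamma_0(W,\delta,s,\epsilon)$ with the following property. If $\Gamma\ge\Gamma_0$, then for all $N$, $L$ and $P$, every receiver with hit rate at least $1-\eta$ satisfies*

$$m\ge\frac{(1-\eta)L\ln(N/L)-L\ln2}{(1+\epsilon)\,\beta\ln(1+s/\beta)}.$$

*Proof.* We condition on the sampler and average at the end. Replacing each $\boldsymbol\Phi_p$ by an orthonormal basis of its row space loses no information. We may therefore assume that the sampled noise is white and that $\operatorname{tr}\boldsymbol\Phi\boldsymbol\Phi^H=m$. For a set $E$ of frequencies, put

$$\mathbf R(E)=\int_E\mathbf D_\nu\boldsymbol\Phi\boldsymbol\Phi^H\mathbf D_\nu^H\,d\nu,\qquad F(E)=\ln\det\Big(\mathbf I+\frac\Gamma W\mathbf R(E)\Big).$$

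By (1), $F$ is invariant under translation. For positive semidefinite $\mathbf X$ and $\mathbf Y$, the increment

$$\ln\frac{\det(\mathbf I+\mathbf X+\mathbf Y)}{\det(\mathbf I+\mathbf X)}=\ln\det\big(\mathbf I+\mathbf Y^{1/2}(\mathbf I+\mathbf X)^{-1}\mathbf Y^{1/2}\big)\tag{3}$$

is nonincreasing in $\mathbf X$. Let $f(x)=F([0,x])$. Then $f(x+t)-f(x)=F([-x,t])-F([-x,0])$ is nonincreasing in $x$. As $f$ is continuous, it is concave.

Fix $0<h<\min(W,2\pi-W-2\delta)$. Let $E_0=[-W/2,W/2]$ and $E_1=[W/2+\delta,W/2+\delta+h]\subset\mathcal F$. Put $\Delta=F(E_0\cup E_1)-F(E_0)$. From (3), monotonicity and concavity, respectively,

$$f(h)\ge\Delta,\qquad f(W+\delta+h)-f(W)\ge\Delta,\qquad f(W)-f(h)\ge\frac{W-h}{\delta+h}\Delta.$$

Since $\operatorname{tr}\mathbf R(E)=m|E|$, Jensen's inequality gives $f(W+\delta+h)\le m\ln(1+2\pi\Gamma/W)$. Adding the three inequalities yields

$$\Delta\le\frac{\delta+h}{W+2\delta+h}\;m\ln(1+2\pi\Gamma/W).\tag{4}$$

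Let $\boldsymbol\Sigma=\mathbf I+(\Gamma/W)\mathbf R(E_0)$ be the covariance of clutter plus noise, and set $\mathbf T=h^{-1}\boldsymbol\Sigma^{-1/2}\mathbf R(E_1)\boldsymbol\Sigma^{-1/2}$. Then $\operatorname{tr}\mathbf T\le m$ and $\ln\det(\mathbf I+\Gamma h\mathbf T/W)=\Delta$. By (4), at most $\beta'm$ eigenvalues of $\mathbf T$ exceed $h$, where

$$\beta'=\frac{\delta+h}{W+2\delta+h}\cdot\frac{\ln(1+2\pi\Gamma/W)}{\ln(1+\Gamma h^2/W)}.$$

Now draw the $L$ distinct delay cells uniformly, and call their set $S$. Independently draw uniform phases, and Doppler frequencies uniform on $E_1$. The sampled target signal has covariance $s\mathbf R(E_1)/h$. The Gaussian bound on mutual information gives

$$I(S;\mathbf y)\le\ln\det(\mathbf I+s\mathbf T)\le m\big[\beta'\ln(1+s/\beta')+sh\big].\tag{5}$$

The second step applies Jensen's inequality to the eigenvalues above $h$, and uses that $x\ln(1+s/x)$ increases with $x$. Taking $h$ small and then $\Gamma$ large makes the bracket at most $(1+\epsilon)\beta\ln(1+s/\beta)$.

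Finally, let $\hat S$ be the set of output delay cells. For a fixed set $A$ of at most $L$ cells,

$$E\,(N/L)^{|S\cap A|}=\sum_{A'\subset A}(N/L-1)^{|A'|}\Pr(A'\subset S)\le2^L,$$

because $\Pr(A'\subset S)\le(L/N)^{|A'|}$. The Donsker–Varadhan inequality now gives $I(S;\hat S)\ge E|S\cap\hat S|\ln(N/L)-L\ln2$. Together with (5), this proves the theorem. ∎

For comparison, suppose that a fixed sampler observes targets with one common Doppler frequency. Their covariance has rank at most $m/P$, so $I(S;\mathbf y)\le(m/P)\ln(1+sP)$. Fixed samplers thus obey the same lower bound with $1/P$ in place of $\beta$.

### B. Attaining the Bound

We combine many aligned channels at random within each pulse. The next lemma is a quantitative counterpart of Step 2 above. Put $\xi=e^{2\pi j/P}$. For a set $E\subset\mathbb Z/P\mathbb Z$ of DFT bins, let $\mathcal L(E)\subset\mathbb C^P$ be the span of the vectors $(\xi^{ip})_p$ with $i\in E$.

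**Lemma 2.** *Fix $P$ and $E$. Let $\mathbf B$ be block diagonal with $P$ independent $K\times J$ blocks, whose entries are independent Gaussians of variance $1/J$. Let $J\to\infty$ with $KP/(J|E|)\to y>1$, and fix $\sigma^2<(\sqrt y-1)^2|E|/P$. Then the restriction of $\mathbf B$ to $\mathcal L(E)\otimes\mathbb C^J$ has $o(J)$ singular values below $\sigma$, in probability.*

*Proof.* Put $d=J|E|$. The Gram matrix of the restriction is $(|E|/P)\mathbf S$, where $\mathbf S=\sum_{a=1}^{KP}\mathbf v_a\mathbf v_a^H$ and the $\mathbf v_a$ are independent Gaussian vectors. A vector from pulse $p$ has covariance $\mathbf C_p=(\mathbf f_p\mathbf f_p^H\otimes\mathbf I_J)/d$, with $\mathbf f_p=(\xi^{-ip})_{i\in E}$. This matrix has rank $J$ and norm $1/J$, and its average over $p$ is $\mathbf I/d$.

For $t>0$, let $\mathbf Z=(\mathbf S+t\mathbf I)^{-1}$ and $\phi_J=E\operatorname{tr}\mathbf Z/d$. Conjugation by $\operatorname{diag}(\xi^{-i})\otimes\mathbf I_J$ permutes the $\mathbf C_p$ cyclically and preserves the law of $\mathbf S$. Hence $E\operatorname{tr}(\mathbf C_p\mathbf Z)=\phi_J$ for every $p$.

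Let $\mathbf Z_a$ be the resolvent with $\mathbf v_a$ omitted, and put $q_a=\mathbf v_a^H\mathbf Z_a\mathbf v_a$. Omitting one vector changes $\operatorname{tr}(\mathbf C_p\mathbf Z)$ by at most $1/(Jt)$. By the Efron–Stein inequality, this trace has variance $O(1/J)$. Given $\mathbf Z_a$, the variable $q_a$ has mean $\operatorname{tr}(\mathbf C_p\mathbf Z_a)$ and variance at most $1/(Jt^2)$. Therefore $E|q_a-\phi_J|\to0$, uniformly in $a$.

The Sherman–Morrison formula gives $d-t\operatorname{tr}\mathbf Z=\sum_aq_a/(1+q_a)$. Every limit point $\phi$ of $\phi_J$ thus satisfies $1-t\phi=y\phi/(1+\phi)$. The unique nonnegative solution is the Stieltjes transform, at $-t$, of the Marchenko–Pastur law on $[(\sqrt y-1)^2,(\sqrt y+1)^2]$ [9]. The expected spectral distribution of $\mathbf S$ converges to this law, and Markov's inequality completes the proof. ∎

**Theorem 4.** *There is an absolute constant $c\in(0,1]$ for which the following holds under A2 and A3. Fix $W,\delta,s,\Gamma$ and $\epsilon\in(0,1)$, and then any sufficiently large $P$. As $N/L\to\infty$, there are receivers whose hit rate tends to one and for which*

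$$m\le\frac{(1+\epsilon)\,L\ln(N/L)}{\beta\ln(1+c\epsilon^2s/\beta)}.$$

*Proof.* Put $\gamma=\epsilon/20$, $\kappa=\gamma^2/30720$ and $\delta'=(1-3\gamma)\delta$. Define

$$u=\Big\lfloor\frac{\delta'P}{2\pi}\Big\rfloor,\qquad J=\Big\lceil\frac{(1+\gamma)L\ln(N/L)}{(1-3\gamma)\,u\ln(1+\kappa s/\beta)}\Big\rceil,\qquad K=\Big\lceil\frac{(1+\gamma)(W+2\delta)J}{2\pi}\Big\rceil.$$

Since $(1+\gamma)^2/(1-3\gamma)^2<1+\epsilon$, the count $m=KP$ obeys the stated bound, with $c\epsilon^2=\kappa$, once $P$ and $N/L$ are large. Also $J\to\infty$ and $J/N\to0$.

*Step 1: the sampler.* Apply a unitary DFT to each frame, so that delay cell $n$ has response $\sqrt N\mathbf e_n$. Fix a smooth function $\chi$ with values in $[0,1]$ and compact support in $(0,1)$, equal to one on $[\gamma/4,1-\gamma/4]$. Let $\mathbf G_0,\dots,\mathbf G_{u-1}$ be independent standard Gaussian $J\times N$ matrices. Let $\mathbf B$, with blocks $\mathbf B_p$, be as in Lemma 2 and independent of them. Take

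$$\boldsymbol\Phi_p=\chi(p/P)\,\mathbf B_p\boldsymbol\Psi_p,\qquad\boldsymbol\Psi_p=\frac1{\sqrt{uN}}\sum_{i<u}\xi^{ip}\mathbf G_i.$$

Stack the $\mathbf G_i$ into $\mathbf G$, with columns $\mathbf g_n$. Let $\mathbf H_\nu$ be the $P\times u$ matrix with entries $\chi(p/P)e^{j\nu p}\xi^{ip}/\sqrt u$. A unit target at $(n,\nu)$ produces the samples $\mathbf B(\mathbf H_\nu\otimes\mathbf I_J)\mathbf g_n$. By the standard norm bound for Gaussian matrices, with probability tending to one,

$$\|\mathbf B\|^2\le5,\qquad\max_p\|\boldsymbol\Psi_p\|^2\le\tfrac32,\qquad\|\mathbf G\|^2\le\tfrac32N.\tag{6}$$

*Step 2: clutter removal.* By Poisson summation, $\sum_p\chi(p/P)e^{j\omega p}$ decays faster than any power of $P$, uniformly for $\gamma\delta\le|\omega|\le\pi$. Let $E_0$ consist of the bins within $\gamma\delta$ of $[-W/2,W/2+\delta']$. For $|\nu|\le W/2$, the component of $\mathbf H_\nu$ orthogonal to $\mathcal L(E_0)$ then has norm tending to zero uniformly as $P\to\infty$.

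Let $\mathbf Q$ project onto the orthogonal complement of $\mathbf B(\mathcal L(E_0)\otimes\mathbb C^J)$. The decoder uses only $\mathbf Q\mathbf y$. Under (6) and for large $P$, the noise entering $\mathbf B$ has covariance at most $\frac32\mathbf I$, and the clutter component outside $\mathcal L(E_0)\otimes\mathbb C^J$ has covariance at most $\frac12\mathbf I$. The interference $\mathbf z$ in $\mathbf Q\mathbf y$ is therefore Gaussian with covariance at most $10\mathbf I$.

*Step 3: the targets survive.* Put

$$\sigma^2=\frac{\gamma^2(W+2\delta)}{32\pi},\qquad\mu^2=\frac P{3u},\qquad\text{so that}\quad\Big(\frac{\sigma\mu}2\Big)^2\ge\frac{\gamma^2}{192\beta}=\frac{160\kappa}\beta.$$

Consider a matrix $\mathbf H$ with $P$ rows and $t$ singular values at least $\mu$. Suppose that its component orthogonal to $\mathcal L(E_1)$ has norm at most $\sigma\mu/10$, where $E_1$ is disjoint from $E_0$ and $|E_0\cup E_1|\le P(W+2\delta)/2\pi$. We claim that $\mathbf Q\mathbf B(\mathbf H\otimes\mathbf I_J)$ has $tJ-o(J)$ singular values at least $\sigma\mu/2$, in probability.

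Since $\sqrt{1+\gamma}-1>\gamma/4$, Lemma 2 gives a subspace $\mathcal W$ of codimension $o(J)$ in $\mathcal L(E_0\cup E_1)\otimes\mathbb C^J$ on which $\|\mathbf B\mathbf f\|\ge\sigma\|\mathbf f\|$. For $\mathbf f\in\mathcal L(E_1)\otimes\mathbb C^J$, write $\mathbf Q\mathbf B\mathbf f=\mathbf B(\mathbf f+\mathbf f_0)$, with $\mathbf f_0\in\mathcal L(E_0)\otimes\mathbb C^J$ depending linearly on $\mathbf f$. The condition $\mathbf f+\mathbf f_0\in\mathcal W$ has codimension $o(J)$. It implies $\|\mathbf Q\mathbf B\mathbf f\|\ge\sigma\|\mathbf f\|$, because $\mathbf f\perp\mathbf f_0$. Allowing for the discarded component of $\mathbf H$, we obtain $tJ-o(J)$ singular values at least $\sigma\mu-(\sigma+\sqrt5)\sigma\mu/10\ge\sigma\mu/2$, as claimed.

We use the claim in two cases. In both, the hypotheses on $E_1$ hold for large $P$. This follows from the decay in Step 2, and from the fact that $[\nu,\nu+\delta']$ is at distance at least $3\gamma\delta$ from $[-W/2,W/2+\delta']$ whenever $\nu\in\mathcal F$.

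(a) Let $\mathbf H=\mathbf H_\nu$ with $\nu\in\mathcal F$, and let $E_1$ consist of the bins within $\gamma\delta$ of $[\nu,\nu+\delta']$. The eigenvalues of $(u/P)\mathbf H^H\mathbf H$ lie in $[0,1]$ and average at least $1-\gamma$. Hence $t\ge(1-2\gamma)u$.

(b) Let $\mathbf H$ be the first column of $\mathbf H_\nu-e^{j\varphi}\mathbf H_{\nu'}$, where $\nu,\nu'\in\mathcal F$ are at least $3\pi/2P$ apart. Let $E_1$ consist of the bins within $\gamma\delta$ of $\nu$ or $\nu'$. Any sum of $e^{j(\nu-\nu')p}$ over consecutive $p$ has modulus at most $2P/3$. Hence $\|\mathbf H\|^2\ge2(1-\gamma-\frac23)P/u\ge\mu^2$, and $t=1$.

*Step 4: decoding.* Fix $\eta>0$. Choose a finite net that approximates every phase and every frequency in $\mathcal F$ within $\rho\le\pi/2P$. A *candidate* is a scene satisfying A3 whose phases and frequencies belong to the net. The decoder outputs the candidate whose projected response is nearest to $\mathbf Q\mathbf y$.

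Only finitely many instances of (a) and (b) arise from the net. With probability tending to one, $\|\mathbf B\|^2\le5$ and these instances have at least $(1-3\gamma)uJ$ and $J/2$ large singular values, respectively. Fix such a $\mathbf B$.

Round the true scene to a candidate $X_0$ with the same delay cells. Let $\mathbf e$ be the resulting error in the projected response. Then $E\|\mathbf e\|^2\le5sP^3\rho^2J$, so $\|\mathbf e\|^2\le\rho J$ except with probability $5sP^3\rho$.

Let $\mathbf d$ be the projected response of another candidate $X$ minus that of $X_0$. The decoder can choose $X$ only if $\|\mathbf d\|^2\le2\operatorname{Re}\mathbf d^H(\mathbf e+\mathbf z)$. This implies

$$2\operatorname{Re}\mathbf d^H\mathbf z\ge\tfrac12\|\mathbf d\|^2-2\|\mathbf e\|^2.$$

When (6) holds and $\|\mathbf e\|^2\le\rho J$, Chernoff's bound with parameter $1/40$ bounds the conditional probability of this event by $\exp(\rho J-\|\mathbf d\|^2/160)$.

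Write $\mathbf d=\sum_n\mathbf Y_n\mathbf g_n$, where the $\mathbf Y_n$ do not depend on $\mathbf G$. Averaging the last bound over $\mathbf G$ gives $\exp(\rho J-\mathcal E)$, with

$$\mathcal E=\ln\det\Big(\mathbf I+\frac1{160}\sum_n\mathbf Y_n\mathbf Y_n^H\Big)\ge\frac1L\sum_{n\in A}\ln\det\Big(\mathbf I+\frac L{160}\mathbf Y_n\mathbf Y_n^H\Big).\tag{7}$$

The inequality holds for every set $A$ of at most $L$ cells, by concavity of the log-determinant.

If $X$ has $\ell$ wrong delay cells, then (a) and (7) give $\mathcal E\ge(1+\gamma)\ell\ln(N/L)$. If $X$ has at least $\eta L$ correct cells with Doppler error above $2\pi/P$, then (b) and (7) give $\mathcal E\ge2\eta'L\ln(N/L)$, where $\eta'=\eta/4u$.

Since $\binom N\ell\le(N/L)^\ell e^L$, there are at most $\exp(\ell\ln(N/L)+O(L))$ candidates with $\ell$ wrong cells. A candidate that misses more than $2\eta L$ targets has either $\ell\ge\eta'L$, or $\ell<\eta'L$ and at least $\eta L$ Doppler errors. Summing over both kinds gives a probability of at most

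$$\exp\big(-\gamma\eta'L\ln(N/L)+\rho J+O(L)\big).$$

This tends to zero for sufficiently small fixed $\rho$, because $J=O(L\ln(N/L))$. The expected fraction of misses is thus at most $2\eta+5sP^3\rho+o(1)$, uniformly over scenes. Letting $\eta$ and $\rho$ tend to zero slowly completes the proof. ∎

The ratio $\ln(1+x)/\ln(1+c\epsilon^2x)$ is at most $1/(c\epsilon^2)$, and tends to one as $x\to\infty$. Take $\Gamma$, then $P$, and then $N/L$ large. Theorems 3 and 4 determine the minimal number of samples to be

$$\frac{(2+W/\delta)\,L\ln(N/L)}{\ln\big(1+(2+W/\delta)s\big)}$$

within an absolute factor, and within a factor $1+o(1)$ as $s/\beta\to\infty$.

## VII. Practical Considerations

The samplers above need general mixing waveforms, and we have given no efficient decoder for them. At a logarithmic cost, it is enough to read individual Fourier coefficients as in [1]. Each coefficient is read on a decimated pulse train, and the decimation factor varies in order to remove blind speeds.

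We use two results from [10].

- **[10, Theorem 12.31].** Evaluate $D$ orthonormal functions, bounded by $K_0$, at $n$ independent points drawn from the underlying probability measure. Divide the resulting matrix by $\sqrt n$. If $n\ge CK_0^2L\ln^4D$, its restricted isometry constant of order $2L$ is at most $1/2$ with probability at least $1-D^{-\ln^3D}$.
- **[10, Theorems 6.13 and 4.25].** If $\mathbf A$ has this property, $\mathbf v$ is $L$-sparse and $\|\hat{\mathbf v}\|_1\le\|\mathbf v\|_1$, then $\|\hat{\mathbf v}-\mathbf v\|\le C\|\mathbf A(\hat{\mathbf v}-\mathbf v)\|$.

Here and below, $C$ denotes sufficiently large absolute constants.

**Theorem 5.** *Assume A2 and put $\Lambda=\ln(NP(2+\Gamma))$. Suppose that $M+C\Lambda/\delta\le P\le2M$, and let $b$ be an integer with $CL\Lambda^4\le b\le N$. There are a set of $m\le Cb\Lambda/\beta$ coefficients $\mathbf x_p[k]$ and a second-order cone program of polynomial size with the following property. Take any scene of at most $L$ targets on the $N\times M$ delay-Doppler grid, with Doppler frequencies in $\mathcal F$ and arbitrary amplitudes. With probability at least $1-1/(NP)$, the program estimates its amplitude map $\boldsymbol\alpha$ with*

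$$\|\hat{\boldsymbol\alpha}-\boldsymbol\alpha\|^2\le CL\Lambda^2/m.$$

*Proof.* Put $\Omega=W/2+\delta$ and $Q=\max(1,\lfloor1/(4\Omega)\rfloor)$. Call an integer $q$ *good* for $\nu\in\mathcal F$ if $q\nu$ is at distance at least $q\Omega$ from $2\pi\mathbb Z$. Represent $\nu$ in $[-\pi,\pi]$.

If $|\nu|\le3\pi/2Q$, every $q\in\{1,\dots,Q\}$ is good. Otherwise $Q\ge2$, so $q\Omega\le1/4$, and $|\sum_{q=1}^Qe^{jq\nu}|\le2Q/3$. The fraction of good $q$ is then at least $(\cos\frac14-\frac23)/2>1/7$. In both cases, a uniform integer $q\in[Q/14,Q]$ is good with probability at least $1/14$.

For each such $q$, choose a filter of length $n=\lceil C\Lambda/(Q\delta)\rceil$ whose response $h_q(\omega)$ satisfies

$$|h_q|\le1,\qquad|h_q|\le e^{-\Lambda}\ \text{ for }|\omega|\le qW/2,\qquad|h_q|\ge\tfrac12\ \text{ for }q\Omega\le|\omega|\le\pi.$$

To obtain one, take an ideal high-pass response with cutoff in the middle of the transition band. Convolve it with the normalized kernel $(\sin(a\omega/2)/\sin(\omega/2))^{2d}$, where $a=\lceil30/(q\delta)\rceil$ and $d=\lceil\Lambda\rceil+1$. This kernel has mass at most $6\cdot9^{-d}$ outside $|\omega|\le q\delta/2$.

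Draw $b$ independent blocks. Each has a coefficient index $k$, a start $p_0\in\{0,\dots,M-1\}$ and a factor $q$, all uniform and independent. The block reads $\mathbf x_{p_0+qt}[k]$ for $0\le t<2n$, and forms $n$ consecutive filter outputs. These pulses exist because $2nQ\le C\Lambda/\delta$. Since $Q\delta\ge\beta/4$, we have $m\le2nb\le Cb\Lambda/\beta$.

A unit target contributes

$$h_q(q\nu)\,e^{j(k\theta+(p_0+qi)\nu)}$$

to output $i$ of a block. For fixed $i$, these functions of $(k,p_0,q)$ are orthogonal for distinct grid points. Their squared norms $\rho_\nu^2$ lie in $[1/56,1]$. Divide them by $\rho_\nu$, and for grid frequencies outside $\mathcal F$ add dummy functions with $h_q$ replaced by one. This gives an orthonormal system of size $NM$, bounded by $\sqrt{56}$.

Apply the first quoted result to each $i$ and take a union bound. With probability at least $3/4$, the matrix $\mathbf A$ of all $nb$ outputs, divided by $\sqrt{nb}$, has restricted isometry constant at most $1/2$. Also, since $b\le N$, with probability at least $3/4$ no index $k$ is used by more than $C\Lambda$ blocks. Fix a draw with both properties.

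In one block, the filtered noise has covariance at most $\mathbf I$. The filtered clutter has total power at most $n\Gamma e^{-2\Lambda}\le1$. Blocks with different $k$ have independent interference. The normalized outputs are therefore $\mathbf o=\mathbf A\mathbf v+\mathbf z$, where $\mathbf v$ has entries $\rho_\nu\alpha_{\theta,\nu}$ and $\mathbf z$ is Gaussian with covariance at most $(C\Lambda/m)\mathbf I$. With probability at least $1-1/(NP)$, we have $\|\mathbf A^H\mathbf z\|_\infty\le\lambda$, where $\lambda=C\Lambda/\sqrt m$.

Let $\hat{\mathbf v}$ minimize the $\ell_1$ norm subject to $\|\mathbf A^H(\mathbf o-\mathbf A\hat{\mathbf v})\|_\infty\le\lambda$. This is the Dantzig selector [11]. On the event above, $\mathbf v$ is feasible, so $\mathbf e=\hat{\mathbf v}-\mathbf v$ satisfies $\|\mathbf e\|_1\le2\sqrt L\|\mathbf e\|$. The second quoted result gives

$$\|\mathbf e\|^2\le C\|\mathbf A\mathbf e\|^2\le2C\lambda\|\mathbf e\|_1\le4C\lambda\sqrt L\,\|\mathbf e\|.$$

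Dividing the entries of $\hat{\mathbf v}$ by $\rho_\nu$ gives the estimate. ∎

The smallest admissible $b$ yields $m=O(L\Lambda^5/\beta)$. The error bound does not depend on the dynamic range of the targets, and depends only logarithmically on the clutter power.

## VIII. Comparison to Previous Approaches

### A. Sampling and Clutter Rejection

The counts in [1], [2] concern clutter-free scenes and product sampling patterns. The bound in [6] removes the product restriction, but also assumes no clutter. The methods of [3]–[5] suppress clutter by filtering or by using its covariance, for a given sampler.

For agile waveforms, [7] evaluates the clutter rank of specific families and [8] designs clutter filters. The recent information analysis in [12] assumes white noise and leaves clutter for later work. To our knowledge, no earlier result gives the optimal sample count in clutter over all pulse-dependent samplers.

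### B. Related Techniques

Several of our tools come from other settings.

- Clutter alignment is a form of interference alignment [13]. Slow-time frequency offsets also appear in Doppler-division MIMO radar [14].
- The decreasing increments in Lemma 1 are the classical fact behind controllability indices [15]. Growth of subspaces under diagonal maps was used to bound interference alignment in [16].
- The bound on root multiplicities of sparse polynomials in Theorem 1 is usually attributed to Hajós.
- The decoding argument in Theorem 4 follows the analogy between support recovery and multiple-access coding [17]. Lemma 2 adapts the usual resolvent proof of the Marchenko–Pastur law.
- Staggering to remove blind speeds, as in Theorem 5, is standard in moving target indication.

## IX. Conclusion

A linear sampler that acts on one pulse at a time commutes with Doppler shifts. Whatever it measures of the slowest targets, it must therefore also measure of the clutter across the whole band. This fixes the noiseless count on a Doppler grid exactly. In the asymptotic regime of Section VI it also fixes the noisy threshold, up to a factor that tends to one as $s/\beta$ grows.

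The lower bounds are worst-case statements, and their hard scenes place all targets near the clutter edge. Theorem 4 is asymptotic, and its constants have not been optimized. Three questions remain open: the exact constant at moderate $s/\beta$, an efficient decoder that attains it, and the effect of adaptive sampling in noise.
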